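# Scheduling jobs with unknown holding costs and unknown service time distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preemptive scheduling on one server when the scheduler knows neither the holding costs of the jobs nor the distributions of their service times. Service times may have any distribution, jobs may carry features and emit signals during service, and arrival times are arbitrary. The only report on a job's holding cost is one noisy value, received when the job leaves. The benchmark is the best policy that knows all distributions and arrival times.

We show that it is enough to know a family of sets, of VC dimension $d$, that contains the superlevel sets of the Gittins index. With $N$ jobs, the expected cost of our algorithm in every time slot is within $\tilde O(\sqrt{dN})$ of the least cost achievable in that slot. For a batch of jobs with mean service time at most $S$, the regret is $\tilde O(S\sqrt d\,N^{3/2})$. This is optimal up to logarithmic factors for every family with $2\le d\le N$. For job classes of sizes $N_1,\dots,N_I$ with no features and otherwise arbitrary distributions, the minimax regret is $\tilde\Theta(SN\sum_i\sqrt{N_i})$.

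## 1 Introduction

We consider a server that must decide, slot by slot, which of the waiting jobs to process. Every job accumulates cost until it is finished. The scheduler does not know how costly the jobs are or how long they take, and it can find out only by serving them. We ask how much this ignorance must cost.

Lee and Vojnovic [17] studied this question for unknown holding costs and known service time parameters. They closed by asking what happens when both are unknown, and when cost feedback is partial or delayed. Their motivating applications also call for richer job models. A content review has features that predict its urgency and length. A data processing job has a heavy-tailed running time and reports its progress. For such jobs the $c\mu$ rule is no longer optimal. Its place is taken by the Gittins rule, whose priorities depend on the whole law of a job's future.

Three things make this rule hard to learn. Observations are censored, since a preempted job reveals nothing about its later stages. Decisions are irreversible, since there is a single run and service cannot be taken back. Finally, a small error can be expensive, since preempting a job just before it finishes postpones the whole return on the work invested in it.

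We show that the cost of learning is nevertheless governed by the VC dimension of the candidate priority rules. No model of the costs, service times, features or signals is needed.

### Related work

Smith [23] proved the optimality of the $c\mu$ rule for a batch of jobs with known sizes. For random sizes with known distributions, the Gittins rule is optimal for a batch [12]. With arbitrary arrival times it need not be.

Earlier regret bounds for learning these rules concern deterministic or memoryless service. For $N$ jobs of known length $S$, Lee and Vojnovic [17] obtain regret $\tilde O(NS^{2/3}+N^{3/2}S^{1/2})$. The work closest to ours is that of Merlis et al. [18]. They consider $I$ classes of $n$ jobs each, with unit costs and exponential service times of unknown means. When the means are at most $S$, their bound is $\tilde O(SI^2n^{3/2})$. They also give lower bounds for nonpreemptive policies. We obtain the same order for arbitrary distributions and unknown costs, and show that it is optimal among preemptive policies.

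For stable queues with geometric service, Krishnasamy et al. [16] learn the $c\mu$ rule with bounded regret. The papers [2, 3, 6] obtain decaying queue length regret when service rates are logistic functions of job features. Those bounds are much stronger than ours in their regime, and they rely on stability.

For general service times, Ramakrishna, Harlev and Scully [20] and Gast, Gaujal and Obrecht [11] build near-optimal M/G/1 policies from complete samples of job sizes. Moseley et al. [19] start from approximately correct distributions. Exploration is not charged in these results. Eliáš et al. [9] learn within a finite class of exact job length vectors, and Rozhoň [21] gives an instance-optimal algorithm when lengths can be revealed by tests. Gast, Gaujal and Khun [10] learn finite Markovian bandits over repeated episodes. Cayci, Eryilmaz and Srikant [5] learn when to abandon tasks drawn from an unlimited supply. Gocmen et al. [13] study holding costs that evolve according to a known chain.

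We borrow several ideas. Viewing the Gittins index as the break-even price of a stopping problem is classical [24, 25], and its use for queues is developed in [22]. Our estimator is a tournament in the style of [8]. It gains a fast rate by tolerating a margin, as in classification with abstention [4]. Staged independent samples appear in [1], and nested elimination under one-sided feedback appears in [14].

### Summary of contributions

Section 3.1 presents the *nested empirical Gittins rule*. For arbitrary arrival times, its expected cost in each slot is within $\tilde O(\sum_i\sqrt{d_iN_i})$ of optimal (Theorem 3.1). Here class $i$ has $N_i$ jobs and a priority family of VC dimension $d_i$. The bound needs no moment, density, gap or stability assumption. If the family is misspecified, the bound grows linearly in the error.

Section 3.2 gives matching lower bounds (Theorem 3.4). Section 3.3 derives the minimax regret for a batch of jobs (Theorem 3.5). For bounded costs, this answers the question of [17] on unknown costs and service times, under feedback that is both partial and delayed. It also shows that a priority family allows regret $o(SN^2)$, for fixed $S$, if and only if its VC dimension is finite.

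Section 4 treats parallel servers and nonparametric priorities. All proofs are in the appendices.

## 2 Problem formulation

Time is divided into slots $1,2,\dots$. Jobs $1,\dots,N$ have integer arrival times $0\le r_1\le\dots\le r_N$, and job $j$ can be served from slot $r_j+1$ on. Each job belongs to one of $I$ classes, and class $i$ has $N_i$ jobs. Arrival times and classes are arbitrary but fixed in advance. In each slot the server gives one unit of service to at most one job. Preempted jobs keep their progress.

A job is a random tuple $(P,C,W,X_0,X_1,\dots)$:

- $P\in\{1,2,\dots\}$ is its service time.
- $C\in[0,1]$ is its mean holding cost per slot.
- $X_a$ is its state after $a$ units of service, in an arbitrary state space.
- $W\in[0,1]$ is a cost sample with $\mathbb E[W\mid P,C,X_0,X_1,\dots]=C$.

These variables may be dependent. Different jobs are independent, and jobs of class $i$ have a common unknown law $\mathcal D_i$.

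The scheduler sees the class and $X_0$ when a job arrives. After the $a$th unit of service it sees $X_a$ if $a<P$. If $a=P$, it sees that the job has finished and receives $W$. An *informed* policy has the same observations, and also knows all laws, arrival times and classes in advance. In [17], the costs of all waiting jobs are observed in every slot and $C$ is determined by the class. Those extra observations are useless to an informed policy, so our upper bounds also hold with that feedback.

The expected cost of a policy $\pi$ in slot $t+1$ is

$$Q^\pi(t)=\mathbb E\sum_{j:\,r_j\le t}C_j\,\mathbf 1\{j\text{ is unfinished after slot }t\}.$$

With infima over informed policies, define

$$\mathrm{Regret}^\pi(T)=\sum_{t=0}^{T-1}Q^\pi(t)-\inf_{\pi'}\sum_{t=0}^{T-1}Q^{\pi'}(t),\qquad \mathrm{Gap}^\pi(t)=Q^\pi(t)-\inf_{\pi'}Q^{\pi'}(t).$$

The benchmark in the gap may be tailored to $t$, so the regret is at most the sum of the gaps. The regret at completion of [17] is $\mathrm{Regret}^\pi(\infty)$.

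**Stopping rules.** Fix a class. A *rule* is a stopping time $0\le\sigma\le P$ for the observations of one job. Let $y(\sigma)=W\mathbf 1\{\sigma=P\}$. At a price $\lambda>0$ per unit of service, define

$$g_\lambda(\sigma)=\mathbb E[y(\sigma)-\lambda\sigma],\qquad \bar g_\lambda(\rho)=\sup_{\sigma\ge\rho}g_\lambda(\sigma),\qquad v(\lambda)=\bar g_\lambda(0)\in[0,1].$$

The *loss* of a rule is $R_\lambda(\rho)=v(\lambda)-g_\lambda(\rho)$. It is the sum of two nonnegative terms,

$$u_\lambda(\rho)=\bar g_\lambda(\rho)-g_\lambda(\rho),\qquad o_\lambda(\rho)=v(\lambda)-\bar g_\lambda(\rho).$$

The *undershoot* $u_\lambda$ is the part that further service could recover. The *overshoot* $o_\lambda$ is the part it could not.

**Priority families.** For a set $H$ of states, let

$$\rho^H=\min\{a\ge\rho:\ a=P\text{ or }X_a\notin H\}.$$

This rule continues from $\rho$ for as long as the state lies in $H$. The scheduler is given, for each class, a family $\mathcal H$ of sets of states with VC dimension at most $d$, where $d\ge1$. We assume the usual measurability conditions, which hold if $\mathcal H$ is countable.

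Call a rule *basic* if it has the form $b\wedge0^{H_1}\wedge\dots\wedge0^{H_m}$, with integers $b\ge0$, $m\ge1$ and sets in $\mathcal H$. The *approximation error* of $\mathcal H$ is

$$\alpha=\sup_{\lambda>0,\ \rho\text{ basic}}\Big(\bar g_\lambda(\rho)-\sup_{H\in\mathcal H}g_\lambda(\rho^H)\Big).$$

The scheduler does not need to know $\alpha$. We write $\mathcal H_i,d_i,\alpha_i$ when the class matters. There are two main cases in which $\alpha=0$.

*The family contains the Gittins priorities.* Suppose that the state is Markov, which can always be arranged by letting it record the job's history. The Gittins index is $G(x)=\sup_{\sigma\ge1}\mathbb E_x[y(\sigma)]/\mathbb E_x[\sigma]$. By optimal stopping theory [7, 12], it is optimal at price $\lambda$, from any state, to continue exactly while $G(X_a)>\lambda$. So $\alpha=0$ if $\mathcal H$ contains all the sets $\{G>\lambda\}$.

*Jobs have no features.* Suppose that $X_a=a$ and that $(P,C,W)$ has any law. Every rule is then of the form $P\wedge b$ with $b\le\infty$. So the family of intervals $[0,b)$ has $d=1$ and $\alpha=0$.

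Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Algorithms and regret bounds

It is natural to run $n$ jobs to completion and then commit to a fitted rule. In a batch, this risks a cost of order $nNS$ for exploration and $N^2S/\sqrt n$ for estimation. Balancing the two suggests only $N^{5/3}S$. Three ideas let us do better.

**Scouts.** The Gittins rule can be viewed as lowering a price and serving every job that is worth serving at that price. We divide each class into levels of doubling size and let each level run slightly ahead of the next. A level has then always been observed as far as the next one needs. Running ahead by a factor $e^{O(\beta)}$ in price costs $O(\beta)$ per job, and we halve $\beta$ from one level to the next.

**Tests with a price margin.** From $n$ samples, the gain of a rule is known only to within $\tilde O(\sqrt{d/n})$. Errors of that size at the small levels would be inherited by all later jobs. We instead test for undershoot at a slightly higher price and for overshoot at a slightly lower one. With margin $\beta$, the error becomes $\tilde O(d/(n\beta))$, which is the same at every level.

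**Merging.** Service is irreversible, so a job executes the maximum of all rules chosen for it so far. The errors of these many rules could add up. We add to the maximum some older rules from coarser levels, so that only logarithmically many rules matter.

### 3.1 Nested empirical Gittins rule

Fix a horizon $T$, and put $\Lambda=\lceil\ln(3NT)\rceil$ and $B=700\Lambda$. The following construction is made for each class separately.

Let $n_i=\lceil\Lambda\sqrt{d_iN_i}\rceil$. In order of arrival, divide the jobs of the class into levels $\ell=0,1,\dots$, where level $\ell$ has $2^\ell n_i$ jobs. The last level may be incomplete. Put $\beta_\ell=2^{-\ell}$. Level $\ell$ has steps $0\le k<2^\ell\Lambda$, and step $k$ has *rank* $k\beta_\ell$. Rank $\theta$ corresponds to price $e^{-\theta}$.

At level 0, set $\sigma_{0,k}=\tau_{0,k}=P\wedge\lceil Be^k\rceil$.

For $\ell\ge1$, write $\beta=\beta_\ell$ and $\lambda=e^{-(k+5)\beta}$. Let $\rho=\sigma_{\ell-1,\lfloor k/2\rfloor}$ be the *parent* rule, and let $\sigma_H=0^H\wedge\rho$. Let $\hat g$ be the empirical version of $g$ on the jobs of level $\ell-1$. Define

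$$\hat u(H)=\max_{H'\in\mathcal H}\big[\hat g_{\lambda e^{\beta}}((\sigma_H)^{H'}\wedge\rho)-\hat g_{\lambda e^{\beta}}(\sigma_H)\big]^+,$$

$$\hat o(H)=\max_{H'\in\mathcal H}\big[\hat g_{\lambda e^{-\beta}}(\sigma_H\wedge\sigma_{H'})-\hat g_{\lambda e^{-\beta}}(\sigma_H)\big]^+.$$

Set $\sigma_{\ell,k}=\sigma_{\hat H}$, where $\hat H$ minimizes $\Lambda\hat u(H)+\hat o(H)$, with ties broken in a fixed way. This uses each sample job only up to $\rho$. The rule that level $\ell$ executes at step $k$ is

$$\tau_{\ell,k}=\max\big\{\sigma_{\ell',k'}:\ (\ell'=\ell,\ k'\le k)\ \text{ or }\ (1\le\ell'<\ell,\ (k'+8)\beta_{\ell'}\le k\beta_\ell)\big\}.$$

It is nondecreasing in $k$. Since every rule is at most its parent,

$$\sigma_{\ell,k}\le\tau_{\ell,k}\le\lceil Be^{\lfloor k\beta_\ell\rfloor}\rceil\le(B+1)e^{k\beta_\ell}.\tag{1}$$

> **Algorithm 1: Nested empirical Gittins rule.** Each arriving job $j$ gets a counter $k_j=0$. Its rank is $k_j\beta_\ell$, where $\ell$ is its level. In each slot in which a job is present:
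>
> 1. Select the present job $j$ of smallest rank, breaking ties by smallest $j$.
> 2. If its rank is $\Lambda$, or it has received less than $\tau_{\ell,k_j}$ units of service, serve it.
> 3. Otherwise increase $k_j$ by one and return to step 1.

The required data are always available. Suppose that a job of level $\ell$ is selected at rank $\theta<\Lambda$. Every job of a lower level of its class has arrived, and is either finished or has rank above $\theta$. By (1), that job has been observed through all the rules $\sigma$ of its own level with rank at most $\theta$. These observations determine all rules of levels up to $\ell$ with rank at most $\theta$.

The rules of level $\ell$ are functions of the jobs of lower levels only. In particular, they do not depend on the arrival times.

**Theorem 3.1.** *For all laws, all arrival times and every $t\le T$, Algorithm 1 satisfies $\mathrm{Gap}(t)=O(\mathcal E)$, where*

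$$\mathcal E=\Lambda^3\sum_{i=1}^I\sqrt{d_iN_i}+\Lambda^2\sum_{i=1}^I\alpha_iN_i .$$

*Consequently $\mathrm{Regret}(T)=O(T\mathcal E)$.*

The theorem follows from two lemmas. Let $N_{i,\ell}$ be the size of level $\ell$ of class $i$. Let $R_{i,\ell}=\max_kR_{e^{-k\beta_\ell}}(\tau_{\ell,k})$ be the largest loss of its executed rules.

**Lemma 3.2.** *For each class $i$, with probability at least $1-1/N$, all levels $\ell\ge1$ satisfy*

$$R_{i,\ell}=O\big(\beta_\ell+\Lambda^2\alpha_i+\Lambda^4d_i/n_i\big).$$

**Lemma 3.3.** *For every $t\le T$,*

$$\mathrm{Gap}(t)\le\sum_i\sum_{\ell\ge1}N_{i,\ell}\,\mathbb E[R_{i,\ell}]+O\Big(\Lambda^3\sum_i\sqrt{d_iN_i}\Big).$$

The first lemma concerns the stopping problem of a single job. Its proof shows that undershoot accumulates essentially additively over the levels, and then bounds the cost of merging. The second lemma concerns the queue. The ranks served by the algorithm define prices for the slots, and these prices bound the performance of every informed policy by duality. Thus we never need to describe the optimal policy.

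### 3.2 Regret lower bound

**Theorem 3.4.** *Let $N$ exceed a sufficiently large absolute constant, let $S\ge1$ be an integer, and let $2NS\le T\le\infty$. Suppose that all jobs arrive at time 0. The following hold for every randomized policy that does not know the laws.*

*(a) For any class sizes $N_1,\dots,N_I$, there is an instance without features, with $C=W=1$ and $P\in\{S,3S\}$, on which $\mathrm{Regret}(T)=\Omega\big(SN\sum_i\sqrt{N_i}\big)$.*

*(b) For any family $\mathcal H$ that shatters $d$ points, where $2\le d\le N$, there is a one-class instance with $\alpha=0$ and geometric service times of mean $S$ on which $\mathrm{Regret}(T)=\Omega(S\sqrt d\,N^{3/2})$.*

Taking $T=2NS$ shows that the bound on the gap in Theorem 3.1 is tight in both cases, up to logarithmic factors. In (a) the costs are known, so richer cost feedback cannot help. Hence regret sublinear in $S$, which [17] achieves for known service times, is impossible when the service time distributions are unknown.

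### 3.3 Minimax regret at completion

Suppose that all jobs arrive at time 0 and that $\frac1N\sum_j\mathbb E[P_j]\le S$ for a known integer $S$. Run Algorithm 1 for $T=2NS$ slots. After that, always serve a job with the least attained service.

**Theorem 3.5.** *This policy has $\mathrm{Regret}(\infty)=O(NS\mathcal E)$.*

Only the mean is bounded, so service times may have infinite variance. Together with Theorem 3.4, this gives the following minimax rates. We take $N$ large, $S\ge3$, and the dimensions $d,n,p$ between 2 and $N$. The last three rows have one class.

| What is known about the jobs | Family $\mathcal H$ | Minimax regret |
|---|---|---|
| Classes with arbitrary laws and no features | Intervals $[0,b)$ | $\tilde\Theta(SN\sum_i\sqrt{N_i})$ |
| The family has $\alpha=0$ | Any family of VC dimension $d$ | $\tilde\Theta(S\sqrt d\,N^{3/2})$ |
| The state is a Markov chain on $n$ states | All subsets | $\tilde\Theta(S\sqrt n\,N^{3/2})$ |
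| Service is geometric given $x\in\mathbb R^p$, and $c(x)\mu(x)=\phi(\langle w,x\rangle)$ | Half-spaces | $\tilde\Theta(S\sqrt p\,N^{3/2})$ |

In the third row, the regret scales as $\sqrt n$ although there are $n^2$ unknown transition probabilities. In the last row, $c(x)$ and $\mu(x)$ are the mean cost and the service rate. The vector $w$, the nondecreasing function $\phi$ and the law of $x$ are all unknown, and $c$ and $\mu$ are otherwise unrestricted.

For intervals, only $O(\Lambda NT)$ thresholds matter, so the algorithm runs in time polynomial in $N$ and $T$. For general families our guarantee is statistical, and we do not claim that $\hat H$ can be computed efficiently.

## 4 Extensions

### 4.1 Parallel servers

Suppose that there are $m$ identical servers and that informed policies may move jobs between them. Deal the jobs of each class to the servers cyclically, and run Algorithm 1 on each server.

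**Theorem 4.1.** *For all arrival times and every $t\le T$,*

$$\mathrm{Gap}(t)=O\Big(\Lambda^3\sum_i\sqrt{m\,d_iN_i}+\Lambda^2\sum_i\alpha_iN_i\Big).$$

### 4.2 Nonparametric priorities

The approximation term allows models of infinite dimension. Take one class with features $x\in[0,1]^p$ and geometric service given $x$. Suppose that $\ln(c(x)\mu(x))$ is 1-Lipschitz in the maximum norm. Let $\mathcal H$ consist of the unions of cells of a grid of side $1/M$, so that $d=M^p$.

Completing a job gains $c(x)\big(1-\lambda/(c(x)\mu(x))\big)$. If we decide by the center of its cell, we err only when this gain has absolute value at most $e^{1/M}-1$. So $\alpha=O(1/M)$. Choosing $M=\lfloor N^{1/(p+2)}\rfloor$ in Theorem 3.1 gives $\mathrm{Gap}(t)=\tilde O(N^{(p+1)/(p+2)})$.

## 5 Conclusion and future work

We have shown that a scheduler can learn holding costs and arbitrary service time distributions during a single run. Up to logarithmic factors, the worst-case regret is determined by the VC dimension of its priority family.

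Our bound on the gap is informative when the backlog is much larger than $\sqrt{dN}$, as in a batch, a surge or an overloaded system. One open problem is to combine it with the decaying bounds known for stable queues. A second is to implement the tournament efficiently for families such as half-spaces. A third is to compete with the best rule in a misspecified family without the factor $\Lambda^2$ on the approximation error.

## Appendix A: Clean event

Fix a class $i$ whose level 1 is nonempty, and put $\eta=\alpha_i+\Lambda^2d_i/n_i\ge1/N$. Its top level $L$ satisfies

$$2^L\le2N_i/n_i,\qquad L\le2\Lambda.\tag{2}$$

We use the following consequence of Haussler [15, Theorem 3]. Suppose that a class of $[0,1]$-valued functions induces at most $\Delta$ distinct vectors of values on any $2n$ points. For $n$ i.i.d. samples, $\gamma\in(0,1)$ and $\nu>0$,

$$\mathbb P\big[\exists f:\ |\hat{\mathbb E}f-\mathbb Ef|>\gamma(\nu+\hat{\mathbb E}f+\mathbb Ef)\big]\le4\Delta e^{-c_0\gamma^2\nu n},\tag{3}$$

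where $c_0>0$ is an absolute constant.

At step $(\ell,k)$ with $\ell\ge1$, the *tested pairs* $\xi\le\xi'$ are $(\sigma_H,(\sigma_H)^{H'}\wedge\rho)$ and $(\sigma_H\wedge\sigma_{H'},\sigma_H)$, for $H,H'\in\mathcal H$. For such a pair write $\delta_\mu=g_\mu(\xi')-g_\mu(\xi)$, and define $\hat\delta_\mu$ in the same way from $\hat g$.

**Lemma A.1.** *With probability at least $1-1/N$, for all steps, all tested pairs and all prices with $\mu e^\beta\le e^{-k\beta}$,*

$$\hat\delta_{\mu e^\beta}\le e^{\beta/2}\delta_\mu+O(\eta),\qquad \delta_{\mu e^\beta}\le e^{\beta/2}\hat\delta_\mu+O(\eta).\tag{4}$$

*Proof.* Condition on the levels below $\ell-1$. This fixes $\rho$, and the $n=2^{\ell-1}n_i$ sample jobs remain i.i.d. Let $b=\lceil Be^{\lfloor k\beta\rfloor}\rceil$, so that $\rho\le b$.

The functions $y(\xi')-y(\xi)$ and $(\xi'-\xi)/b$ take values in $[0,1]$. On $2n$ jobs, they depend on $H$ and $H'$ only through their traces on at most $2nb$ states. By Sauer's lemma, $\Delta\le4(2nb+1)^{2d_i}$, so $\ln\Delta=O(d_i\Lambda)$.

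Apply (3) with $\gamma=\beta/5$, for which $(1+\gamma)/(1-\gamma)\le e^{\beta/2}$. Take $\nu$ to be a large constant times $d_i\Lambda/(\gamma^2n)$. There are $O(\Lambda N)$ steps, and $n\beta=n_i/2$. By a union bound, with the stated probability all these functions satisfy

$$\hat{\mathbb E}f\le e^{\beta/2}\mathbb Ef+\zeta,\qquad \mathbb Ef\le e^{\beta/2}\hat{\mathbb E}f+\zeta,\qquad \zeta=O(d_i\Lambda/n_i).$$

Use the first inequality for the reward and the second for the service. This gives

$$\hat\delta_{\mu e^\beta}\le e^{\beta/2}\delta_\mu+\zeta+\mu e^{\beta/2}b\zeta\le e^{\beta/2}\delta_\mu+(B+2)\zeta.$$

Since $(B+2)\zeta=O(\eta)$, this is the first claim. The second is symmetric. ∎

We call the event of Lemma A.1 the *clean event* of the class.

## Appendix B: Basic tools

### B.1 Stopping rules

Every rule used below is bounded, or nearly optimal at some price, or built from such rules. So it has finite mean. We use three elementary facts.

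**(F1)** We have $g_\lambda(\sigma\vee\rho)+g_\lambda(\sigma\wedge\rho)=g_\lambda(\sigma)+g_\lambda(\rho)$, because this holds on each sample path. Hence $R_\lambda(\sigma\vee\rho)\le R_\lambda(\sigma)+R_\lambda(\rho)$.

**(F2)** If $\rho\le\sigma$, then $g_\lambda(\sigma)-g_\lambda(\rho)$ is nonincreasing in $\lambda$. Hence so is $u_\lambda(\rho)$.

**(F3)** If $\lambda=\kappa\mu$ with $\kappa\ge1$, then

$$v(\mu)\le v(\lambda)+\ln\kappa,\qquad R_\mu(\rho)\le R_\lambda(\rho)+\ln\kappa,\qquad o_\lambda(\rho)\le\kappa\,o_\mu(\rho)+\kappa-1.$$

These follow from $\kappa g_\mu-(\kappa-1)\le g_\lambda\le g_\mu$ and $v\ge0$.

**Lemma B.1 (tails).** *Let $\mu\le1$, $\sigma\ge\rho$ and $g_\mu(\sigma)\ge\bar g_\mu(\rho)-\epsilon$. Then $\mathbb P[\sigma>\rho+3m/\mu]\le2^{-m}+\epsilon$ for every integer $m\ge0$.*

*Proof.* Let $h=\lceil2/\mu\rceil\le3/\mu$ and $p_m=\mathbb P[\sigma>\rho+mh]$. Then

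$$-\epsilon\le g_\mu(\sigma)-g_\mu(\sigma\wedge(\rho+mh))\le p_m-\mu h\,p_{m+1}.$$

So $p_{m+1}\le(p_m+\epsilon)/2$, and the claim follows by induction. ∎

The next lemma shows that a rule which was accurate at higher prices can be merged into a rule that is accurate now.

**Lemma B.2 (merging).** *Let $\lambda<\mu^-<\mu^+$. Let $\sigma\le\tau$ and $\rho$ be bounded rules such that $u_\lambda(\sigma)$, $o_{\mu^-}(\rho)$ and $u_{\mu^+}(\rho)$ are all less than $\epsilon$. Then*

$$R_\lambda(\tau\vee\rho)\le R_\lambda(\tau)+2\epsilon\Big(1+\frac{\mu^+-\mu^-}{\mu^--\lambda}\Big).$$

*Proof.* Choose $\xi\ge\rho$ with $g_{\mu^-}(\xi)\ge v(\mu^-)-\epsilon$. By (F1),

$$(\mu^--\lambda)\,\mathbb E(\xi-\sigma)^+=\big[g_\lambda(\xi\vee\sigma)-g_\lambda(\sigma)\big]+\big[g_{\mu^-}(\xi\wedge\sigma)-g_{\mu^-}(\xi)\big]\le2\epsilon.\tag{5}$$

Let $F=\{\tau<\rho\}$. Let $\xi_1$ equal $\tau$ on $F$ and $\xi$ elsewhere. Let $\xi_2$ equal $\xi$ on $F$ and $\rho$ elsewhere. Both are rules, because $F$ is decided by time $\tau\wedge\rho$. We have

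$$g_{\mu^-}(\tau\vee\rho)-g_{\mu^-}(\tau)=\big[g_{\mu^-}(\xi)-g_{\mu^-}(\xi_1)\big]-\big[g_{\mu^-}(\xi_2)-g_{\mu^-}(\rho)\big].$$

The first bracket is at least $-\epsilon$. The second is at most $u_{\mu^+}(\rho)+(\mu^+-\mu^-)\mathbb E[\xi_2-\rho]$. On $F$ we have $\rho>\sigma$, so $\xi_2-\rho\le(\xi-\sigma)^+$ and (5) applies. Finally, by (F2) the left side can only increase when $\mu^-$ is replaced by $\lambda$. ∎

### B.2 A dual bound for informed policies

Fix $t$. Let $a_j$ be the service that job $j$ receives in the first $t$ slots, and let $Y=\sum_jy_j(a_j)$. Since $W_j$ is revealed only when job $j$ finishes, it does not affect whether that job finishes by time $t$. Hence

$$Q^\pi(t)=\sum_{j:\,r_j\le t}\mathbb E[C_j]-\mathbb E[Y].$$

Let $v_j$ be the function $v$ of the class of job $j$. For prices $0<q_1\le\dots\le q_t$, define

$$D(q)=\sum_{s=1}^tq_s+\sum_{j:\,r_j<t}v_j(q_{r_j+1}).$$

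**Lemma B.3.** *Every informed policy satisfies $\mathbb E[Y]\le\inf_qD(q)$. Consequently, $\mathrm{Gap}^\pi(t)\le\mathbb E[D(q)-Y^\pi]$ for every policy $\pi$ and every random nondecreasing price sequence $q$.*

*Proof.* Fix a deterministic $q$. Condition on all jobs other than $j$ and on the policy's randomness. Whether job $j$ receives an $(a+1)$th unit by time $t$ is then determined by its observations through $a$ units. So $a_j$ is a rule, and

$$\mathbb E[y_j(a_j)-q_{r_j+1}a_j]\le v_j(q_{r_j+1}).$$

Every slot $s$ given to job $j$ has $q_s\ge q_{r_j+1}$, so $\sum_jq_{r_j+1}a_j\le\sum_sq_s$. Summing over $j$ proves the first claim. The second holds because $\inf_{q'}D(q')\le D(q)$ for every realization of $q$. ∎

### B.3 Concentration along monotone sequences

**Lemma B.4.** *Let $Z_1,\dots,Z_n$ be i.i.d. random functions on $\{-1,0,\dots,K-1\}$ with mean $\bar Z$. Suppose that $Z_j(-1)=0$, $|Z_j|\le M$, and $Z_j$ has total variation at most $V$. If $\ln(nK)=O(\Lambda)$, then*

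$$\mathbb E\max_{k_1\ge\dots\ge k_n}\sum_j\big(\bar Z(k_j)-Z_j(k_j)\big)=O\big(\Lambda^{3/2}\sqrt{nMV}+\Lambda^2MK\big).$$

*Proof.* Let $V(k,k')$ be the expected variation of $Z_j$ between $k$ and $k'$. Then $Z_j(k')-Z_j(k)$ has variance at most $2MV(k,k')$. Apply Bernstein's inequality and a union bound over all intervals $J$ of indices and all $k<k'$. With probability at least $1-1/n$, the centered sum of these increments over $J$ has absolute value

$$O\big(\sqrt{|J|\,M\,V(k,k')\,\Lambda}+M\Lambda\big).\tag{6}$$

Fix a monotone sequence. For $0\le h\le\lceil\log_2n\rceil$, split the indices into consecutive blocks of length $2^h$. Let $k_j^{(h)}$ be the value of the sequence at the first index of the block containing $j$. Thus $k^{(0)}=k$. The coarsest sequence is constant, and its sum is bounded by (6) with $k=-1$.

Passing from $k^{(h+1)}$ to $k^{(h)}$ changes only the second half of each block of length $2^{h+1}$, from one constant value to another. By monotonicity, the ranges crossed in different blocks do not overlap. So at most $K$ blocks change, and their values $V(k,k')$ sum to at most $V$. By (6) and the Cauchy–Schwarz inequality, the centered sum changes by $O(\sqrt{nMV\Lambda}+KM\Lambda)$.

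Now sum over the $O(\Lambda)$ values of $h$. The failure event contributes at most $2M$ to the expectation. ∎

## Appendix C: Proof of Theorem 3.1

### C.1 Proof of Lemma 3.2

Fix a class and assume its clean event. We first analyze the rules $\sigma_{\ell,k}$.

**Lemma C.1.** *There is $\epsilon=O(\Lambda\eta)$ such that, for all $\ell\ge1$ and all $k$,*

$$u_{\mu^+}(\sigma_{\ell,k})<\epsilon,\qquad o_{\mu^-}(\sigma_{\ell,k})<\epsilon,\qquad\text{where }\ \mu^+=e^{-(k+3)\beta_\ell},\ \ \mu^-=e^{-(k+7)\beta_\ell}.$$

*Proof.* Use the notation $\beta,\lambda,\rho$ of Section 3.1, so that $\mu^\pm=\lambda e^{\pm2\beta}$. Write $\sigma=\sigma_{\ell,k}$. For a rule $\xi$, the cost of cutting it at the parent is

$$\psi_\mu(\xi)=[g_\mu(\xi)-g_\mu(\xi\wedge\rho)]^+.$$

By (F1) and $0\le y\le1$,

$$\psi_\mu(\xi)\le\min\{u_\mu(\rho),\ \mathbb P[\xi>\rho]\}.\tag{7}$$

*Some set passes the tests.* By the definition of $\alpha$, there is $H^*\in\mathcal H$ such that $\xi^*=0^{H^*}$ has $g_\lambda(\xi^*)\ge v(\lambda)-\eta$. Put $\sigma^*=\xi^*\wedge\rho$ and $\psi^*=\psi_\lambda(\xi^*)$.

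If $\sigma^*\le\xi\le\rho$, then $\xi\wedge\xi^*=\sigma^*$. So (F1) gives

$$g_\lambda(\xi)-g_\lambda(\sigma^*)=g_\lambda(\xi\vee\xi^*)-g_\lambda(\xi^*)\le\eta.$$

For any rule $\xi$, we also have $g_\lambda(\xi)-g_\lambda(\sigma^*)\le\eta+\psi^*$.

The first inequality in (4), with $\mu=\lambda$, now gives $\hat u(H^*)=O(\eta)$. The second, with $\mu=\lambda e^{-\beta}$, gives $\hat o(H^*)\le\psi^*+O(\eta)$. Since $\hat H$ minimizes $\Lambda\hat u+\hat o$,

$$\hat u(\hat H)\le\psi^*/\Lambda+O(\eta),\qquad \hat o(\hat H)\le\psi^*+O(\Lambda\eta).$$

*Overshoot.* Choose $H'$ such that $\xi=0^{H'}$ has $g_{\mu^-}(\xi)\ge v(\mu^-)-\eta$. Then

$$o_{\mu^-}(\sigma)\le\eta+g_{\mu^-}(\xi)-g_{\mu^-}(\xi\vee\sigma)=\eta+g_{\mu^-}(\xi\wedge\sigma)-g_{\mu^-}(\sigma).$$

The pair $(\xi\wedge\sigma,\sigma)$ is tested in $\hat o(\hat H)$. The first inequality in (4), with $\mu=\mu^-$, gives

$$o_{\mu^-}(\sigma)\le\psi^*+O(\Lambda\eta).\tag{8}$$

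*Undershoot.* The rule $\sigma$ is basic. So there is $H'$ such that $\xi'=\sigma^{H'}$ has $g_{\mu^+}(\xi')\ge\bar g_{\mu^+}(\sigma)-\eta$. Then

$$u_{\mu^+}(\sigma)\le\eta+\psi_{\mu^+}(\xi')+g_{\mu^+}(\xi'\wedge\rho)-g_{\mu^+}(\sigma).$$

The pair $(\sigma,\xi'\wedge\rho)$ is tested in $\hat u(\hat H)$. The second inequality in (4), with $\mu=\lambda e^\beta$, gives

$$u_{\mu^+}(\sigma)\le\psi_{\mu^+}(\xi')+2\psi^*/\Lambda+O(\eta).\tag{9}$$

*Level 1.* Here $\rho=P\wedge b$ with $b=\lceil Be^{\lfloor k/2\rfloor}\rceil$. Each of the prices $\mu\in\{\mu^-,\lambda,\mu^+\}$ satisfies $\mu b\ge Be^{-4}\ge12\Lambda$. We apply Lemma B.1 with $m=2\Lambda$, for which $3m/\mu\le b/2$ and $2^{-m}\le\eta$.

First, $\psi^*\le\mathbb P[\xi^*>b]\le2\eta$, so (8) gives $o_{\mu^-}(\sigma)=O(\Lambda\eta)$. Hence some rule that dominates $\sigma$ has loss $O(\Lambda\eta)$ at price $\mu^-$. Lemma B.1, started from the zero rule, gives $\mathbb P[\sigma>b/2]=O(\Lambda\eta)$. Applying it once more,

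$$\psi_{\mu^+}(\xi')\le\mathbb P[\sigma>b/2]+\mathbb P[\xi'>\sigma+b/2]=O(\Lambda\eta).$$

So (9) gives $u_{\mu^+}(\sigma)=O(\Lambda\eta)$.

*Levels $\ell\ge2$.* Let $U_\ell$ be the largest value of $u_{\mu^+}(\sigma_{\ell,k})$ over $k$, each at its own price $\mu^+$. The parent's upper price is

$$e^{-(\lfloor k/2\rfloor+3)2\beta}\le e^{-(k+5)\beta}=\lambda.$$

By (F2) and (7), both $\psi^*$ and $\psi_{\mu^+}(\xi')$ are at most $U_{\ell-1}$. So (9) gives

$$U_\ell\le(1+2/\Lambda)U_{\ell-1}+O(\eta).$$

There are at most $2\Lambda$ levels, so $U_\ell=O(\Lambda\eta)$ throughout. Then (8) bounds the overshoot. ∎

We now bound the loss of $\tau_{\ell,k}$. Put $\beta=\beta_\ell$ and $\theta=k\beta$, and from here on let $\lambda=e^{-\theta}$.

Call $\sigma_{\ell',k'}$ *ripe* if $1\le\ell'\le\ell$ and $(k'+8)\beta_{\ell'}\le\theta$. Call $\sigma_{\ell,k'}$ *recent* if $k-7\le k'\le k$. Then $\tau_{\ell,k}$ is the maximum of the ripe rules and the recent rules.

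A ripe rule with a ripe parent can be dropped from this maximum. If $\ell'\ge2$ and $\sigma_{\ell',k'}$ is ripe while its parent is not, then

$$(k'+8)\beta_{\ell'}\le\theta<(k'+16)\beta_{\ell'}.$$

This leaves at most eight rules for each $\ell'\ge2$. Level 1 has only $2\Lambda$ rules. So $O(\Lambda)$ ripe rules remain.

Let $\lambda'=\lambda e^{4\beta}$. A recent rule has $\mu^+\le\lambda'$ and $1\le\lambda'/\mu^-\le e^{11\beta}$. By Lemma C.1, (F2) and (F3), its loss at $\lambda'$ is $O(\epsilon+\beta)$. By (F3), so is its loss at $\lambda$. By (F1), the maximum of the recent rules also has loss $O(\epsilon+\beta)$.

This maximum dominates $\sigma_{\ell,k}$, and $u_\lambda(\sigma_{\ell,k})<\epsilon$ by (F2). We can therefore add the remaining ripe rules one at a time using Lemma B.2. A ripe rule with $\beta'=\beta_{\ell'}\le1/2$ has $\mu^-\ge\lambda e^{\beta'}$ and $\mu^+=\mu^-e^{4\beta'}$. Hence

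$$\frac{\mu^+-\mu^-}{\mu^--\lambda}\le\frac{e^{4\beta'}-1}{1-e^{-\beta'}}\le4e^2,$$

and each addition costs $O(\epsilon)$. Altogether $R_\lambda(\tau_{\ell,k})=O(\beta+\Lambda\epsilon)=O(\beta+\Lambda^2\eta)$, which proves Lemma 3.2. ∎

### C.2 Proof of Lemma 3.3

*Prices.* Give slot $s$ the label $(\theta_s,j)$ if job $j$ is served in it at rank $\theta_s<\Lambda$. Otherwise set $\theta_s=\Lambda$ and give it the label $(\Lambda,0)$. Order labels lexicographically. Define

$$q_s=\exp\big(-\max_{s\le s'\le t}\theta_{s'}\big).$$

This sequence is nondecreasing. For a job with $r_j<t$, let $(\vartheta_j,m_j)$ be the largest label among slots $r_j+1,\dots,t$. Put $\lambda_j=q_{r_j+1}=e^{-\vartheta_j}$.

Suppose that job $j$ is served in slot $s$. In every slot from $r_j+1$ to $s$, it was present with rank at most $\theta_s$. So none of those slots has rank above $\theta_s$, and $\lambda_j=q_s$. Every slot with $q_s>e^{-\Lambda}$ is busy, and $te^{-\Lambda}\le1$. Therefore

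$$D(q)-Y\le1+\sum_{j:\,r_j<t}\Delta_j,\qquad \Delta_j=v_j(\lambda_j)-y_j(a_j)+\lambda_ja_j\mathbf 1\{\vartheta_j<\Lambda\}.\tag{10}$$

Job $j$ is served only at ranks up to $\vartheta_j$. By (1), $\Delta_j\le B+2$. So level 0 of class $i$ contributes $O(\Lambda n_i)$.

*The position of each job.* Fix a class and a level $\ell\ge1$. Write $\beta=\beta_\ell$, $K=2^\ell\Lambda$, $\tau_k=\tau_{\ell,k}$ and $\tau_{-1}=0$. For a job of this level with $r_j<t$, let $\kappa_j$ be the largest $k\in\{-1,\dots,K-1\}$ such that $(k\beta,j)<(\vartheta_j,m_j)$. Put $\kappa_j=-1$ if $r_j\ge t$.

The labels $(\vartheta_j,m_j)$ are nonincreasing in $j$, so $\kappa_j$ is nonincreasing in $j$. For $r_j<t$, the following also hold.

1. We have $\kappa_j\beta\le\vartheta_j\le(\kappa_j+1)\beta$.
2. We have $a_j\ge\tau_{\kappa_j}$. Indeed, in the slot labelled $(\vartheta_j,m_j)$, job $j$ was finished or its counter exceeded $\kappa_j$.
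3. If $\vartheta_j<\Lambda$ and $m_j\ne j$, then $a_j=\tau_{\kappa_j}$. Indeed, every slot given to $j$ has a label strictly below $(\vartheta_j,m_j)$.

Call $j$ *exceptional* if $m_j=j$. Two exceptional jobs $j<j'$ cannot share a value $\vartheta$, since this would give $(\vartheta,j)\ge(\vartheta,j')$. So the level has at most $K$ exceptional jobs.

*Summing over a level.* Let $Z_j(k)=y_j(\tau_k)-e^{-k\beta}\tau_k$, with the rule evaluated on job $j$. Given the lower levels, these functions are i.i.d. with mean $\bar Z(k)=g_{e^{-k\beta}}(\tau_k)$. For a job that is not exceptional, items 1–3 and (F3) give

$$\Delta_j\le v(e^{-\kappa_j\beta})+\beta-Z_j(\kappa_j)\le\beta+R_{i,\ell}+\bar Z(\kappa_j)-Z_j(\kappa_j).$$

The case $\kappa_j=-1$ is included, since $v$ vanishes at prices of at least 1. By (1), $|Z_j|\le B+1$. So the same bound holds for an exceptional job with an extra term $O(\Lambda)$.

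The sequence $e^{-k\beta}\tau_k$ lies in $[0,B+1]$ and falls by at most $\beta(B+1)$ in one step. Since $K\beta=\Lambda$, its total variation is $O(\Lambda^2)$. The same holds for $Z_j$, because $y_j(\tau_k)$ is monotone. By Lemma B.4, the expected contribution of the level is at most

$$N_{i,\ell}\big(\beta_\ell+\mathbb E[R_{i,\ell}]\big)+O\big(\Lambda^3\sqrt{N_{i,\ell}}+\Lambda^42^\ell\big).$$

By (2) and the geometric growth of the levels,

$$\sum_\ell N_{i,\ell}\beta_\ell=O(\Lambda n_i),\qquad\sum_\ell\sqrt{N_{i,\ell}}=O(\sqrt{N_i}),\qquad\sum_{\ell\ge1}2^\ell\le4\sqrt{N_i}/\Lambda.$$

Substituting in (10) gives

$$\mathbb E[D(q)-Y]\le\sum_i\sum_{\ell\ge1}N_{i,\ell}\,\mathbb E[R_{i,\ell}]+O\Big(\Lambda^3\sum_i\sqrt{d_iN_i}\Big).\tag{11}$$

Lemma B.3 completes the proof. ∎

### C.3 Combining the two lemmas

By (1), we always have $R_{i,\ell}\le B+2$. So failure of the clean event contributes $O(\Lambda)$ for each class. By Lemma 3.2,

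$$\sum_{\ell\ge1}N_{i,\ell}\,\mathbb E[R_{i,\ell}]=O\big(\Lambda n_i+\Lambda^2\alpha_iN_i+\Lambda^4d_iN_i/n_i\big).$$

With $n_i=\lceil\Lambda\sqrt{d_iN_i}\rceil$, inequality (11) becomes

$$\mathbb E[D(q)-Y]=O(\mathcal E).\tag{12}$$

This proves Theorem 3.1. ∎

## Appendix D: Proof of Theorem 3.4

We use a hypercube of instances, as in Assouad's method. Each job has a type $x$ and an independent coin with success probability $\frac12+\chi_x\varepsilon_x$. The signs $\chi_x$ are independent and uniform, and all expectations below include them. Put $c=1/128$.

- In (a), the type is the class and $\varepsilon_x=c/\sqrt{N_x}$. The service time is $S$ if the coin succeeds and $3S$ otherwise. The coin is revealed after $S$ units of service. Put $w=N$ and $\Psi=\sum_x\sqrt{N_x}$.
- In (b), the type is uniform on $d$ shattered points, and it is the job's state at all times. Let $\varepsilon_x=\varepsilon=c\sqrt{d/N}$. The coin is $W$, its success probability is $C$, and the service time is an independent geometric variable with mean $S$. Every subset of the support is a trace of $\mathcal H$, so $\alpha=0$. Put $w=N/2$ and $\Psi=\sqrt{dN}$.

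In both cases $w=\sum_j\mathbb E[C_j]$.

**Cost of the learner.** Let $A_x$ be the number of type $x$ coins revealed by time $t$. Whether a coin is revealed does not depend on its value. We claim that

$$\mathbb E[Y]\le\frac t{2S}+\sum_x\varepsilon_x\,\mathbb E[\chi_xA_x].$$

In (a), revealing a coin takes $S$ slots and yields $\frac12+\chi_x\varepsilon_x$ in expectation. Finishing a long job takes $2S$ more slots and yields 1. In (b), each completion yields $\frac12+\chi_x\varepsilon_x$ in expectation, and $\sum_x\mathbb E[A_x]\le t/S$. This proves the claim.

Condition on the types and on all signs other than $\chi_x$, and let $N_x$ be the number of type $x$ jobs. The two laws of their coins have Kullback–Leibler divergence at most $16N_x\varepsilon_x^2$. Since $0\le A_x\le N_x$, Pinsker's inequality gives

$$\mathbb E[\chi_xA_x]\le2\varepsilon_x\,\mathbb E[N_x^{3/2}].$$

Put $\gamma=2\sum_x\varepsilon_x^2\,\mathbb E[N_x^{3/2}]$. In (a), $\gamma=2c^2\Psi$. In (b), $\mathbb E[N_x^{3/2}]\le(\mathbb E[N_x^2])^{3/4}\le2(N/d)^{3/2}$, so $\gamma\le4c^2\Psi$. Since $T\ge2wS$, the learner's expected cost in both cases is at least

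$$\sum_{t=0}^{T-1}\Big(w-\gamma-\frac t{2S}\Big)^+\ge S(w^2-2w\gamma)\ge S(w^2-4c^2N\Psi).\tag{13}$$

**Cost of an informed policy.** In (a), first give $S$ units to each job with a plus sign. Then finish those jobs, and then run the minus jobs to completion. Use index order in each phase.

For jobs $j<l$, write $\varepsilon_j,\varepsilon_l$ for the parameters of their types. The expected delay that they cause each other, in units of $S$, is as follows.

| Signs of $(j,l)$ | Expected delay |
|---|---|
| $(+,+)$ | $1+(\frac12-\varepsilon_j)+2(\frac12-\varepsilon_j)(\frac12-\varepsilon_l)$ |
| $(+,-)$ | $2-2\varepsilon_j$ |
| $(-,+)$ | $2-2\varepsilon_l$ |
| $(-,-)$ | $2+2\varepsilon_j$ |

For jobs of the same class, the average over signs is $2-\varepsilon_j/2+\varepsilon_j^2$. For different classes it is $2-(2\varepsilon_j+3\varepsilon_l-2\varepsilon_j\varepsilon_l)/4$. Both are at most $2-(\varepsilon_j+\varepsilon_l)/8$. Each job's own service contributes $2S$ on average, and $\sum_j\varepsilon_j=c\Psi$. So the expected cost is at most

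$$S\big(w^2+N-(N-1)c\Psi/8\big).\tag{14}$$

In (b), serve the jobs in decreasing order of $C$. The expected cost is

$$S\Big(\frac N2+\sum_{j<l}\mathbb E[C_j\wedge C_l]\Big),\qquad \mathbb E[C_j\wedge C_l]=\frac12-\frac\varepsilon2\Big(1-\frac1d\Big)\le\frac12-\frac\varepsilon4.$$

Since $N\varepsilon=c\Psi$, the bound (14) holds again.

**Conclusion.** Subtracting (14) from (13), the regret averaged over the signs is at least

$$SN\big(c\Psi/16-4c^2\Psi-1\big)=SN\big(\Psi/4096-1\big).$$

Since $\Psi\ge\sqrt N$, this is $\Omega(SN\Psi)$ for large $N$. Some choice of signs attains at least the average. ∎

## Appendix E: Proofs of Theorems 3.5 and 4.1

### E.1 Proof of Theorem 3.5

Let $M_j=\sum_l(P_l\wedge P_j)$. Under least attained service, a job is served while $j$ is unfinished only if it has received less than $P_j$ units. So, from any starting configuration, job $j$ finishes within $M_j$ slots.

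Given $P_j$, the sum $M_j-P_j$ has mean at most $NS$ and variance at most $P_jNS$. By the Jensen and Cauchy–Schwarz inequalities,

$$\sum_j\mathbb E(M_j-NS)^+\le\sum_j\Big(\mathbb E[P_j]+\sqrt{NS\,\mathbb E[P_j]}\Big)\le NS(1+\sqrt N).\tag{15}$$

If least attained service is used from the start, job $j$ is unfinished at $T=2NS$ only if $M_j>2NS$. By (15) and Markov's inequality, that policy has $Q(T)\le1+\sqrt N$. By Theorem 3.1, our policy therefore has $Q(T)=O(\mathcal E)$.

After slot $T$, our policy has expected cost at most

$$NS\cdot Q(T)+\sum_j\mathbb E(M_j-NS)^+=O(NS\mathcal E).$$

Its regret in the first $T$ slots is $O(T\mathcal E)$, and the benchmark's later cost is nonnegative. ∎

### E.2 Proof of Theorem 4.1

With $m$ servers, the proof of Lemma B.3 bounds $\mathbb E[Y]$ for every informed policy by

$$D_m(q)=m\sum_sq_s+\sum_{j:\,r_j<t}v_j(q_{r_j+1}).$$

Let $D^h$ be the single-server dual function for the jobs dealt to server $h$. Within a class, the numbers $v_j(q_{r_j+1})$ lie in $[0,1]$ and are nonincreasing in $j$. Server $h$ receives every $m$th of them. Hence, for all $h$ and $q$,

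$$D_m(q)\le mD^h(q)+\sum_i\min\{m,N_i\}.$$

Take infima over $q$ and average over $h$. This gives

$$\inf_qD_m(q)\le\sum_h\inf_qD^h(q)+\sum_i\sqrt{mN_i}.$$

A server with no jobs contributes zero. Apply (12) to each of the others. If server $h$ has $N_i^h$ jobs of class $i$, then $\sum_h\sqrt{N_i^h}\le\sqrt{mN_i}$, which gives the stated bound. ∎
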